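# Agnostic KWIK learning and the exact price of model-free reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic "knows what it knows" (KWIK) learner for a class of models yields an efficient reinforcement learning algorithm, and its competitiveness factor $r$ merely multiplies the final error. We determine what such a learner is worth when its class approximates only the optimal action-value function and nothing is assumed about the dynamics. With $A$ actions and discount factor $\gamma$, let $k=\lfloor\log(r-1)/\log(1/\gamma)\rfloor$. We give an algorithm that finds a near-optimal policy from trajectories, using $A^k$ times polynomially many transitions. Except at the values of $r$ where $k$ jumps, no algorithm has a smaller exponent, even with a simulator and no approximation error. Thus the number of actions is irrelevant below the threshold $\gamma(r-1)=1$ and matters above it. The factor $r=2$ gives sample-efficient learning at every horizon, whereas any fixed $r>2$ allows a sample complexity exponential in the horizon, already with two actions.

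**Keywords:** KWIK learning, agnostic learning, reinforcement learning, value function approximation

## 1. Introduction

A KWIK learner (Li et al., 2008) receives inputs from an adversary and must either predict accurately or pass. It is charged for its passes. In the agnostic version of Szita and Szepesvári (2011), the target is only within distance $D$ of the hypothesis class, and predictions may be off by $rD$ plus a small slack. They showed that an agnostic KWIK learner for *models* gives an efficient reinforcement learning (RL) algorithm, with error proportional to $rD$. They also found that agnostic KWIK learning can be very slow, and left open when efficient agnostic RL is possible.

A uniformly accurate model is much to ask for. The usual hope behind function approximation is that it suffices to approximate one function, the optimal action-value function $Q^*$. We ask what agnostic KWIK learnability implies under this assumption alone, and give matching upper and lower bounds. The competitiveness factor, harmless for models, now fixes a number of steps of blind search:

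$$k^*=\frac{\log(r-1)}{\log(1/\gamma)}.$$

Up to polynomial factors, $A^{\lfloor k^*\rfloor}$ transitions suffice for every class (Theorem 3.1) and, when $k^*$ is not an integer, are necessary for some (Theorem 4.1).

### 1.1. Motivation

An agent never observes $Q^*$. It trains on its own predictions, so its current uncertainty becomes the approximation error of the next regression. A KWIK learner with factor $r$ can enlarge this uncertainty by $r-1$, while discounting shrinks it by $\gamma$.

Conditions of the form "expansion times discount is below one" are classical in approximate dynamic programming (Gordon, 1995; Tsitsiklis and Van Roy, 1996). Lookahead is known to counteract the expansion (Winnicki et al., 2021; Kane et al., 2023). Two questions remain:

- Does such a condition suffice for an agent that must explore a stochastic environment and may never see the same state twice?
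- Is it a limitation of value iteration, or of every algorithm?

On the first question, Li and Littman (2010) reduce finite-horizon RL to a strong form of KWIK regression. Guarantees from $Q^*$ alone are known for deterministic systems (Wen and Van Roy, 2013; Du et al., 2020b) and for state aggregation (Dong et al., 2019). General results add structure, such as low Bellman rank (Jiang et al., 2017), or approximate completeness and coverability (Amortila et al., 2024). Our upper bound needs none of this.

On the second question, Weisz et al. (2021) and Wang et al. (2021) prove exponential lower bounds for linear $Q^*$. But linear classes are already exponentially hard to learn with a constant competitiveness factor (Du et al., 2020a; Lattimore et al., 2020). These bounds therefore leave open that a good agnostic learner is all one needs. Our hard classes have very efficient agnostic KWIK learners, even under noise, with $r$ as close to $2$ as desired.

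### 1.2. The organization of the paper

Section 2 extracts a combinatorial property from KWIK learnability. Sections 3 and 4 give the upper and lower bounds. Section 5 applies the upper bound to linear classes, where it locates a transition in the discount factor. Section 6 concludes. The lemmas are proved in the Appendix.

## 2. From KWIK learners to ladders

Let $\mathcal X$ be countable, $\mathcal H\subseteq[-1,1]^{\mathcal X}$ and $r\ge2$. Throughout, $\rho=r-1$. Factors below $2$ are unattainable even for some two-element classes (Szita and Szepesvári, 2011, Theorem 3.2).

In the protocol, an adversary fixes a target $g$ with $\inf_{h\in\mathcal H}\|h-g\|_\infty\le D$ and presents inputs one by one. The learner predicts or passes. After a pass at $x$ it sees $g(x)$.

**Definition 2.1** *The number $B$ is a* KWIK-bound *of $\mathcal H$ for $(r,\alpha)$ if for every $D>0$ some learner has the following property. Against every adversary, with probability at least $4/5$, it passes at most $B$ times and all its predictions are within $rD+\alpha$ of $g$.*

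We use this property through a variant of the eluder dimension of Russo and Van Roy (2013).

**Definition 2.2** *An* $(r,\alpha)$-ladder *with tolerance $D>0$ is a sequence $(x_i,y_i,f_i^+,f_i^-)_{i\le n}$, with $x_i\in\mathcal X$, $y_i\in\mathbb R$ and $f_i^\pm\in\mathcal H$, such that*

$$|f_i^\pm(x_j)-y_j|\le D\quad(j<i),\qquad f_i^+(x_i)-f_i^-(x_i)>2(\rho D+\alpha).$$

*We write $\mathrm{lad}(r,\alpha)$ for the supremum of $n$ over all such ladders and all tolerances.*

Subsequences of ladders are ladders. Since $\rho\ge1$, the inputs of a ladder are distinct.

**Lemma 2.3**

*(a) If $B$ is a KWIK-bound for $(r,\alpha)$, then $\mathrm{lad}(r,\alpha)\le2B$.*

*(b) If $\mathcal H$ is finite, $\mathrm{lad}(r,\alpha)$ is a KWIK-bound for $(r,\alpha)$. If responses carry zero-mean noise in $[-1,1]$ and $0<\alpha\le1$, accuracy $rD+\alpha$ is achievable with probability $1-\delta$ using $O\big(r^2\alpha^{-2}(\mathrm{lad}(r,0)+1)^3\log(2|\mathcal H|/\delta)\big)$ passes.*

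*(c) If $\mathrm{lad}(r,\eta)\le B<\infty$ with $\eta>0$, there is $\mathcal F_0\subseteq\mathcal H$ of size at most $\lceil1/\eta\rceil^B$ such that every $h\in\mathcal H$ is within $2r\eta$ of $\mathcal F_0$ in the supremum norm.*

## 3. Reinforcement learning with KWIK-learnable value functions

### 3.1. Decision processes and the main theorem

Consider a Markov decision process (MDP) with countably many states, $A$ actions, rewards in $[-1,1]$, discount factor $\gamma\in(0,1)$ and initial state $s_{\rm in}$. Let $\mathcal X$ be the set of state-action pairs. For $f:\mathcal X\to\mathbb R$, put $V_f(s)=\max_af(s,a)$, and let $\pi_f$ be the greedy policy, with ties broken in a fixed order.

The agent knows $\mathcal H$ and the parameters below. It may act in its current state or restart from $s_{\rm in}$. We count the transitions it observes before returning a policy.

**Theorem 3.1** *Let $k\ge0$ be an integer with $\sigma=1-(r-1)\gamma^{k+1}>0$. Let $D\in[0,1]$, $\epsilon,\delta\in(0,1)$, $\eta=\sigma\epsilon/(60(k+1)r^2)$ and $B\ge\max(1,\mathrm{lad}(r,\eta))$. In every MDP with $\inf_{h\in\mathcal H}\|h-Q^*\|_\infty\le D$, Algorithm 1 uses at most*

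$$A^k\cdot\mathrm{poly}\Big(B,\,r,\,k,\,\frac1\sigma,\,\frac1{1-\gamma},\,\frac1\epsilon,\,\log\frac1\delta\Big)$$

*transitions. With probability at least $1-\delta$, it returns a policy $\pi$ with*

$$V^*(s_{\rm in})-V^\pi(s_{\rm in})\le\frac{5(k+1)(r-1)D}{\sigma}+\epsilon.$$

*The degree of the polynomial is an absolute constant.*

By Lemma 2.3(a), $B$ can be twice any positive KWIK-bound for $(r,\eta)$. For $r=2$ we take $k=0$. The sample size is then independent of the numbers of states and actions, and the error is $5D/(1-\gamma)+\epsilon$. This is the order of the loss from acting greedily on a *given* $D$-approximation of $Q^*$ (Singh and Yee, 1994).

### 3.2. The committee construction

One cannot simply feed bootstrapped targets to a KWIK learner. Their bias varies with the input, and trajectories reveal only averages of it, whereas the learner needs a bound at every input.

Instead, we choose a small *committee* of hypotheses whose range nearly contains each surviving hypothesis on most of the data. Each member is tested where it is the largest or the smallest member. The tests control the average width of the range, and ladders transfer this control to the whole surviving set.

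Testing on regions defined by the hypotheses is in the spirit of the pairwise elimination of Szita and Szepesvári (2011) and of Xie and Jiang (2021). Evaluating many policies from uniformly random actions follows Kearns et al. (1999) and Jiang et al. (2017).

Take $\mathcal F_0$ from Lemma 2.3(c). Some $f^*\in\mathcal F_0$ is within $\bar D=D+3r\eta$ of $Q^*$. Set

$$\beta=\gamma^{k+1},\qquad \tau=2(k+1)\bar D,\qquad E=\lfloor2B/\eta\rfloor+1,\qquad p=\eta/E^2,$$

$$m=\Big\lceil\frac4{\eta p}\Big\rceil+1,\qquad J=\Big\lceil\frac1\sigma\log\frac6{(1-\gamma)\epsilon}\Big\rceil,$$

$$n=\Big\lceil c\,(k+1)^2A^k\frac{m^2}{\eta^2}\log\frac{EJ(|\mathcal F_0|+1)^{m+1}}{\delta}\Big\rceil,$$

where $c$ is a large absolute constant.

A committee $C$ is a nonempty list of distinct elements of $\mathcal F_0$. Let $u(x)$ and $\ell(x)$ be their maximum and minimum at $x$, and let $f_x^+$ and $f_x^-$ be the first members attaining them. A function $f$ *escapes* $C$ at $x$ if $f(x)\notin[\ell(x)-\eta,u(x)+\eta]$.

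A *segment* is a piece $(s_0,a_0,R_0,\dots,s_k,a_k,R_k,s_{k+1})$ of a trajectory. With $x=(s_0,a_0)$, define

$$G=\sum_{i=0}^k\gamma^iR_i,\qquad \Delta_f=f(x)-G-\beta V_f(s_{k+1}),\qquad w=A^k\prod_{i=1}^k\mathbb I\{a_i=\pi_{f_x^+}(s_i)\}.$$

For a batch of segments, let $\hat T^\pm(C,f)$ be the average of

$$\mathbb I\{f_x^\pm=f\}\,(\pm w\Delta_f-\tau).$$

Both tests use the same weight $w$.

**Algorithm 1** Committee elimination

Set $\mathcal F=\mathcal F_0$. For each epoch $e=1,\dots,E$:

1. Put $U=\max_{f\in\mathcal F}f$ and $L=\min_{f\in\mathcal F}f$. These stay fixed during the epoch.
2. For $j=0,\dots,J-1$:
   - Collect $n$ segments. For each one, restart, play blocks $0,\dots,j-1$ of this epoch, and record one step of $\pi_U$ followed by $k$ uniformly random actions.
   - Start a committee $C$ with any element of $\mathcal F$. While some $f\in\mathcal F$ escapes $C$ at the first pair of more than $pn/2$ segments, append it.
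   - If some $f\in C$ has $\hat T^+(C,f)>\eta/m$ or $\hat T^-(C,f)>\eta/m$, remove it from $\mathcal F$, then rebuild and test the committee on the same batch. Abort if $\mathcal F$ becomes empty.
   - Using the final committee, define *block $j$*: in state $s$ take $a=\pi_U(s)$, then follow $\pi_{f^+_{(s,a)}}$ for $k$ steps.
3. Let $\pi_e$ play the $J$ blocks and then follow $\pi_U$.

Estimate every $V^{\pi_e}(s_{\rm in})$ to within $\epsilon/6$ by truncated rollouts, with total failure probability $\delta/2$. Return the policy with the largest estimate.

Each appended function raises the batch average of $u-\ell\in[0,2]$ by more than $\eta p/2$. Committees therefore have at most $m$ members.

### 3.3. Analysis

Two lemmas are needed. For a block, let $\nu$ be the law of its first pair $x$, and let $u,\ell,f_x^\pm$ refer to its final committee.

**Lemma 3.2** *With probability at least $1-\delta/2$, $f^*$ is never removed and every block has the following properties.*

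*(a) With expectations taken under the block's own policy,*

$$\mathbb E\,u(x)\le\mathbb E[G+\beta V_{f_x^+}(s_{k+1})]+\tau+2\eta,$$

$$\mathbb E\,\ell(x)\ge\mathbb E[G+\beta V_{f_x^-}(s_{k+1})]-\tau-2\eta.$$

*(b) Every $f$ that survives the block escapes its committee with $\nu$-probability at most $p$.*

Call $x$ *loose* for a block if

$$U(x)-L(x)>\rho\,(u(x)-\ell(x))+4r\eta.$$

Call an epoch *good* if, in each of its blocks, the loose pairs have $\nu$-probability at most $\eta$.

**Lemma 3.3** *On the event of Lemma 3.2, some epoch is good.*

**Proof of Theorem 3.1** The batches use at most $EJ^2(k+1)n$ transitions, and $\log|\mathcal F_0|\le B\log\lceil1/\eta\rceil$. The final rollouts need polynomially many transitions by Hoeffding's inequality. This gives the sample bound.

Work on the event of Lemma 3.2 and fix a good epoch $e$. Under $\pi_e$, let $x_j$ be the pair at time $j(k+1)$. Let $U_j,L_j,u_j,\ell_j$ be the expectations of the corresponding functions at $x_j$, and put $W_j=U_j-L_j$. Let $G_j$ be the expected return of block $j$ and $V_j$ the expected return from $x_j$ onward, so that $V_j=G_j+\beta V_{j+1}$.

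If $x_{j+1}=(s,\pi_U(s))$, every committee member satisfies $L(x_{j+1})\le V_f(s)\le U(x_{j+1})$. With $t=\tau+2\eta$, Lemma 3.2(a) gives

$$u_j\le G_j+\beta U_{j+1}+t,\qquad \ell_j\ge G_j+\beta L_{j+1}-t.\tag{1}$$

Since the epoch is good and $U-L\le2$,

$$W_j\le\rho(u_j-\ell_j)+5r\eta.\tag{2}$$

Put $\zeta=2\rho t+5r\eta$. By (1) and (2),

$$W_j\le\rho\beta W_{j+1}+\zeta.\tag{3}$$

Also $L_j\le\ell_j$, so (2) yields $U_j\le\rho u_j-(\rho-1)\ell_j+5r\eta$. Substituting (1) and subtracting $V_j$ gives

$$U_j-V_j\le\beta(U_{j+1}-V_{j+1})+(\rho-1)\beta W_{j+1}+\zeta.\tag{4}$$

Thus $Z_j=\max(W_j,U_j-V_j)$ satisfies $Z_j\le(1-\sigma)Z_{j+1}+\zeta$. Since $Z_J\le2/(1-\gamma)$, we obtain $Z_0\le\zeta/\sigma+\epsilon/3$.

Finally, $f^*$ survives, so $V^*(s_{\rm in})\le U_0+\bar D$. The loss of $\pi_e$ is at most

$$\bar D+\frac{4(k+1)\rho\bar D+9r\eta}{\sigma}+\frac\epsilon3\le\frac{5(k+1)\rho D}{\sigma}+\frac{20(k+1)r^2\eta}{\sigma}+\frac\epsilon3.$$

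The middle term on the right equals $\epsilon/3$, and the final selection costs at most another $\epsilon/3$. ∎

## 4. The price of a large competitiveness factor

We now show that the $k$ random actions cannot be avoided. A *simulator* returns a reward and a next state for any pair that the agent names.

**Theorem 4.1** *Let $A\ge2$, $k\ge1$ and $\kappa\in(0,1]$ satisfy $(r-1)\gamma^k\ge1+\kappa$. There are $A^k$ finite MDPs with $A$ actions and a common transition kernel such that the class $\mathcal H$ of their optimal action-value functions has the following properties.*

*(a) $\mathcal H\subseteq[0,1]^{\mathcal X}$ and $\mathrm{lad}(r,0)\le\mathrm{poly}(k/\kappa,\log(rA))$.*

*(b) Suppose an algorithm makes at most $q$ simulator queries and, in each of these MDPs, returns a $1/(2r)$-optimal policy with probability at least $2/3$. Then*

$$q\ge\frac{A^k}2-\frac{4r}{1-\gamma}.$$

By Lemma 2.3(b), this class is efficiently KWIK-learnable with factor $r$ at every approximation error, with or without noise.

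### 4.1. The construction

The reward is hidden behind a secret sequence of $k$ actions. By itself this makes KWIK learning hard too, because every secret has a private peak in its value function. We surround the peaks with a random pattern of low and high values, whose amplitude is at least $1/\rho$ times the full range.

A supervised learner with a small tolerance reads the secret off the pattern. One with a large tolerance may ignore the peaks. The pattern consists entirely of prospects of future reward, so an RL agent cannot see it. As in Weisz et al. (2021), values shrink with depth until noise hides them.

Let $N=A^k$ and

$$\theta=\frac\kappa{6k},\qquad \lambda=1-\theta,\qquad M=\lceil\theta^{-2}\rceil,\qquad T=\lceil\theta^{-1}\log(4\rho N)\rceil.$$

Put $v_0=1/\rho$, and define $v_{\rm off},v_1,\dots,v_k$ by

$$v_{\rm off}=\gamma\lambda\,\frac{v_0+(M-1)v_{\rm off}}M,\qquad v_j=\gamma\lambda\,\frac{v_{\rm off}+(M-1)v_{j+1}}M\quad(0\le j<k).\tag{5}$$

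Then $0<v_{\rm off}\le v_0/(M\theta)\le\theta v_0$, and $v_j<v_{j+1}\le v_j/(\gamma(1-\theta)^2)$. Consequently

$$\frac{v_k}{v_0-v_{\rm off}}\le\frac{\gamma^{-k}}{(1-\theta)^{2k+1}}\le\frac{\gamma^{-k}}{1-\kappa/2}\le\rho.\tag{6}$$

In particular, $v_k\le1$.

**Transitions.** The states form a tree of depth $T$ rooted at $s_{\rm in}$. Each pair of depth less than $T$ is the *parent* of $M$ states and leads to one of them uniformly at random. Pairs of depth $T$ lead to an absorbing state with zero reward.

**Levels.** A secret is a sequence $t=(t_0,\dots,t_{k-1})$ of actions. For each secret, give every state and pair in the tree a level in $\{\mathrm{off},0,\dots,k\}$. All random choices below are independent. They are made once, when the family is constructed.

- The root has level $0$.
- If a state is off, all its pairs are off.
- If a state of depth $h$ is not off, the pair with action $t_{h\bmod k}$ inherits its level. Each other pair is off or has level $0$, according to a fair coin.
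- Every pair of depth less than $T$ marks one of its $M$ children uniformly at random. If the pair has level $j\in\{0,\dots,k-1\}$, the marked child is off and the others have level $j+1$. If it is off or has level $k$, the marked child has level $0$ and the others are off.

For a pair $x$ of depth $h$ and level $j$, define $f_t(x)=\lambda^hv_j$. At the absorbing state, $f_t=0$.

**Rewards.** In the MDP $\mathcal M_t$, a pair of depth $h<T$ and level $k$ has reward $\lambda^h(v_k-v_{\rm off})$. We say that it *pays* $t$. Other pairs of depth less than $T$ have zero reward. A pair $x$ of depth $T$ has a $\pm1$ reward with mean $f_t(x)$.

At a state of depth $h$ and level $j$, the maximum of $f_t$ is $\lambda^hv_j$. Thus (5) verifies the Bellman equation at every pair, and $f_t$ is the optimal action-value function of $\mathcal M_t$.

**Lemma 4.2** *Let $n_0=\lceil2M\log(8N|\mathcal X|)\rceil$. For some outcome of the random choices, $\mathcal H=\{f_t\}$ satisfies $\mathrm{lad}(r,0)\le8n_0^2M(T+1)$.*

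**Proof of Theorem 4.1** Fix such an outcome. Since $\log|\mathcal X|=O(T\log(AM))$, part (a) follows.

A pair of level $k$ ends a path of pairs with levels $1,\dots,k$. Each of them uses the action prescribed by the secret. They have $k$ consecutive depths, so they determine the secret. Hence *every pair pays at most one secret*.

Let $\mathcal M_0$ have the same transitions, fair $\pm1$ rewards at depth $T$ and zero rewards elsewhere. Fix any policy $\pi$, possibly history-dependent. Until it reaches depth $T$ or a pair paying $t$, it sees only zero rewards and behaves identically in $\mathcal M_t$ and $\mathcal M_0$. Its expected return from that pair onward is at most the value of $f_t$ there. Therefore

$$V^\pi_{\mathcal M_t}(s_{\rm in})\le\lambda^T+\sum_{h<T}\gamma^h\,\mathbb P^\pi_{\mathcal M_0}(\text{the pair at time }h\text{ pays }t).$$

Summed over $t$, the last term is at most $1/(1-\gamma)$. The optimal value is $1/\rho$ and $\lambda^T\le1/(4\rho N)$. For $\pi$ to be $1/(2r)$-optimal, the last term must thus be at least $1/(4\rho)$. This holds for at most $4\rho/(1-\gamma)$ secrets.

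Couple the runs of the algorithm on $\mathcal M_0$ and $\mathcal M_t$. They agree unless the first run queries a pair paying $t$ or a depth-$T$ reward differs. The former concerns at most $q$ secrets, and the latter has probability at most $q\lambda^T/2\le q/(8N)$. Averaging the success probability over $t$ gives

$$\frac23\le\frac1N\Big(\frac{9q}8+\frac{4\rho}{1-\gamma}\Big),$$

which implies (b). ∎

### 4.2. The exact exponent

**Corollary 4.3** *Consider realizable problems ($D=0$), with $B$ as in Theorem 3.1.*

*(a) Fix $\gamma$ and $r$, where $r=2$ or $k^*$ is not an integer. The smallest $c\ge0$ for which $A^c\,\mathrm{poly}(B,1/\epsilon)$ transitions suffice for every class is $\lfloor k^*\rfloor$.*

*(b) Fix $r>2$, $A=2$ and $\epsilon=1/(2r)$, and let $\gamma\to1$. Then $2^{k^*}\mathrm{poly}(B,1/(1-\gamma))$ transitions always suffice. Some classes with $B=\mathrm{poly}(1/(1-\gamma))$ require $\Omega(2^{k^*})$. Here $k^*\sim\log(r-1)/(1-\gamma)$.*

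**Proof** For (a), use $k=\lfloor k^*\rfloor$ in Theorem 3.1 and, if $k\ge1$, in Theorem 4.1. The hard class has $B=\mathrm{polylog}(A)$.

For (b), use $k=\lfloor k^*\rfloor+1$ in Theorem 3.1, which gives $\sigma\ge1-\gamma$. Use $k=\lfloor k^*\rfloor-1$ and $\kappa=1-\gamma$ in Theorem 4.1. ∎

## 5. Learning with linear hypotheses

Let $\phi:\mathcal X\to\mathbb R^d$ be nonzero with $\|\phi(x)\|_2\le1$, and let $\mathcal H=\{\langle b,\phi(\cdot)\rangle:\|b\|_2\le1\}$. Let $m_q\le\binom{d+q-1}{q}$ be the dimension of the span of the tensors $\phi(x)^{\otimes q}$.

The next lemma combines the usual determinant argument with tensor powers, as used by Barvinok (2014).

**Lemma 5.1** *If $(r-1)^{2q}\ge6m_q$ and $0<\alpha\le1$, then $\mathrm{lad}(r,\alpha)\le2qm_q\log_2(r/\alpha)$.*

For $q=1$ this gives the familiar factor $O(\sqrt d)$ (Lattimore et al., 2020). In particular, the $2^{d-1}$ lower bound of Szita and Szepesvári (2011, Theorem 3.5), stated there for all $r\ge2$, needs a restriction on $r$.

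**Theorem 5.2** *Suppose $Q^*\in\mathcal H$.*

*(a) If $12\,m_q\gamma^{2q(k+1)}\le1$, an $\epsilon$-optimal policy can be found with probability $1-\delta$ from $A^k\,\mathrm{poly}(m_q,q,k,1/(1-\gamma),1/\epsilon,\log(1/\delta))$ transitions.*

*(b) If $\gamma\le1/10$, then $e^{O(\gamma^2d\log(1/\gamma))}\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ transitions suffice, for any number of actions.*

*(c) For every $\gamma$, there are features and an action set for which finding a $1/3$-optimal policy with probability $2/3$ requires at least $\frac23\lfloor e^{\gamma^2d/64}\rfloor-1$ simulator queries.*

Thus, with unrestricted actions, the sample complexity is polynomial when $\gamma=O(d^{-1/2})$ and superpolynomial when $\gamma=\omega(\sqrt{\log d/d})$. Part (c) adapts the construction of Wang et al. (2021).

## 6. Discussion

Agnostic KWIK learnability of a value function class is enough for exploration in arbitrary stochastic environments, provided the agent searches blindly for as many steps as discounting needs to undo the learner's expansion. In the worst case over classes, no algorithm can save even one of these steps. The factor $r=2$ is therefore the only fixed factor that guarantees sample-efficient model-free learning at all horizons.

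The results have limits. Algorithm 1 works with the class itself and is not computationally efficient. Its polynomial has a high degree, and it uses restarts, so it does not give a single-trajectory mistake bound. We have not determined the exponent when $k^*$ is a positive integer, where it lies between $k^*-1$ and $k^*$. Finally, Theorem 4.1 does not prevent particular classes from being easier than their competitiveness factor suggests.

## Appendix A. Proofs

### A.1. Proofs for Section 2

**Proof of Lemma 2.3** (a) Take a ladder of length $n$ and tolerance $D$. Define $g_i^\pm$ to equal $y_j$ at $x_j$ for $j<i$, and $f_i^\pm\pm D$ elsewhere. All these targets are admissible.

Present $x_1,\dots,x_n$ with target $g_n^+$. In some round $i$ the learner predicts with probability at least $\frac45(1-B/n)$. Up to its answer in that round, its run has the same law under $g_i^+$ and $g_i^-$. These targets differ at $x_i$ by more than $2(rD+\alpha)$. Under one of them, the learner therefore fails with probability at least $\frac25(1-B/n)$. This is at most $1/5$, so $n\le2B$.

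(b) Without noise, keep the hypotheses within $D$ of all observed responses. If their values at $x$ span at most $2(\rho D+\alpha)$, predict the midpoint. Otherwise pass. Predictions are $(rD+\alpha)$-accurate, and the passes form a ladder.

With noise, we use the pairwise tests of Szita and Szepesvári (2011). Put $\xi=\alpha/\rho$, $D_1=D+\xi$ and $m_0=\lceil2\xi^{-2}\log(2|\mathcal H|/\delta)\rceil$. Predict the midpoint when the surviving values span at most $2\rho D_1$.

On a pass with response $y$, record $(f(x)+f'(x))/2-y$ for each surviving ordered pair with $f'(x)-f(x)>2D_1$. After $m_0$ records, remove $f$ if their sum is negative, and remove $f'$ otherwise.

Fix $h^*\in\mathcal H$ within $D$ of the target. In every test involving $h^*$, each record has conditional mean at least $\xi$ in its favor. By the Hoeffding–Azuma inequality and a union bound, $h^*$ survives with probability $1-\delta$. All predictions then have error at most $\rho D_1+D=rD+\alpha$.

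Suppose there are $n$ passes, and let $f_i^\pm$ be the extreme survivors at pass $i$. Two hypotheses alive at a pass have differed by more than $2D_1$ on at most $2m_0$ earlier passes.

Choose $l=\mathrm{lad}(r,0)+1$ passes independently and uniformly. Call the choice bad if two passes coincide, or if two extremes of later chosen passes differ by more than $2D_1$ at an earlier chosen pass. A union bound shows that this has probability at most $(l^2+8m_0l^3)/n$.

In a choice that is not bad, at each chosen input all later extremes lie in an interval of length $2D_1$. This is an $(r,0)$-ladder of length $l$, which is impossible. Hence $n\le9m_0l^3$.

(c) Partition $\mathcal H$ recursively. If two members of a part differ by more than $2r\eta$ at some $x$, split the part according to which of $\lceil1/\eta\rceil$ intervals of length at most $2\eta$ contains $f(x)$. The splits along a branch form an $(r,\eta)$-ladder with tolerance $\eta$, so the depth is at most $B$. Pick one function from each nonempty leaf. ∎

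### A.2. Proofs for Section 3

**Proof of Lemma 3.2** Given the past, the segments of a batch are independent and identically distributed. For every committee of size at most $m$ and every $f\in\mathcal F_0$, consider $\hat T^+$, $\hat T^-$ and the frequency with which $f$ escapes. These are at most $3(|\mathcal F_0|+1)^{m+1}$ statistics.

We have $|\Delta_f|\le k+3$, $\tau\le4(k+1)$, $w\le A^k$ and $\mathbb Ew^2=A^k$. By Bernstein's inequality and the choice of $n$, with probability $1-\delta/2$ every statistic in all $EJ$ batches is within $\eta/m$ of its expectation. Since $\eta/m\le p/2$, this gives (b).

Given $x$, weighting by $w$ converts the uniform actions into actions of $\pi_{f_x^+}$. For any policy, the Bellman equation gives

$$\mathbb E[Q^*(x)-G-\beta V^*(s_{k+1})\mid x]=\sum_{i=1}^k\gamma^i\,\mathbb E[V^*(s_i)-Q^*(s_i,a_i)\mid x].$$

The right side is nonnegative, and it is at most $2k\bar D$ under $\pi_{f^*}$. Replacing $Q^*$ by $f^*$ changes the left side by at most $2\bar D$.

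Thus $\mathbb E[w\Delta_{f^*}\mid x]\ge-\tau$ always, and $\mathbb E[w\Delta_{f^*}\mid x]\le\tau$ whenever $f_x^+=f^*$. Both statistics of $f^*$ have nonpositive expectation, so $f^*$ is never removed.

Every member of the final committee passes both tests. Its two statistics therefore have expectation at most $2\eta/m$. Summing over the members gives

$$\mathbb E[w\Delta_{f_x^+}]\le\tau+2\eta,\qquad \mathbb E[w\Delta_{f_x^-}]\ge-\tau-2\eta,$$

which is (a). ∎

**Proof of Lemma 3.3** Fix a run in which no epoch is good. In each epoch $e$, choose a block whose loose pairs have probability greater than $\eta$. Write $\nu_e,u_e,\ell_e$ for its law and its committee's maximum and minimum.

Draw $x_e$ from $\nu_e$ conditioned on being loose, independently for different $e$. Let $h_e^+$ and $h_e^-$ attain that epoch's $U(x_e)$ and $L(x_e)$, among the functions alive at its start.

For $e<e'$, the functions $h_{e'}^\pm$ survive the chosen block of epoch $e$ and are independent of $x_e$. By Lemma 3.2(b), each escapes its committee at $x_e$ with probability at most $p/\eta$. Since $E(E-1)p/\eta<1$, we can fix the $x_e$ so that no such escape occurs.

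Let $y_e=(u_e(x_e)+\ell_e(x_e))/2$, and let $D_e$ be $(u_e(x_e)-\ell_e(x_e))/2+\eta$ rounded up to a multiple of $\eta$. Then $|h_{e'}^\pm(x_e)-y_e|\le D_e$ for $e<e'$. Looseness gives

$$h_e^+(x_e)-h_e^-(x_e)>\rho\,(u_e(x_e)-\ell_e(x_e))+4r\eta\ge2(\rho D_e+\eta).$$

There are at most $2/\eta$ possible values of $D_e$, and $E>2B/\eta$. More than $B$ epochs therefore share a value. They form an $(r,\eta)$-ladder, a contradiction. ∎

### A.3. Proofs for Section 4

**Proof of Lemma 4.2** Write $n=n_0$. A secret is *low* at a pair if the pair is off, and *high* otherwise. Several secrets *agree* at a pair if all are low or all are high. We first find an outcome with two properties.

- (P1) No $n$ secrets agree at each of $n$ pairs of equal depth whose states have distinct parents.
- (P2) For no state $s$ do $n$ secrets for which $s$ is not off agree at each of $n$ pairs of $s$.

For (P1), fix the secrets and pairs, and condition on all levels at smaller depths. Each state is off with probability at least $1/M$, and not off with probability at least $1/M$. Thus each secret is low at each pair with probability at least $1/(2M)$, and likewise high. These $n^2$ outcomes are independent, because the parents are distinct. Agreement at all pairs has probability at most $2^ne^{-n^2/(2M)}$.

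For (P2), condition on the levels of $s$. Each secret uses a fair coin at all but at most one of the $n$ pairs. Agreement has probability at most $2^n2^{-n(n-1)}$.

In each case there are at most $(N|\mathcal X|)^n$ choices of secrets and pairs. By the definition of $n$, each property fails with probability at most $1/4$. Fix an outcome with both.

The absorbing state cannot occur in a ladder. It therefore suffices to bound by $8n^2M$ the length of a nonempty $(r,0)$-ladder whose inputs have a common depth $h$. Let $D$ be its tolerance. By (6),

$$2\rho D<\lambda^hv_k\le\rho\lambda^h(v_0-v_{\rm off}).$$

No interval $I_i=[y_i-D,y_i+D]$ can thus contain both the low value and a high value.

One of $f_i^\pm$, call it $g_i$, lies outside $I_i$ at $x_i$, while all later functions lie inside. So the $g_i$ are distinct, and those with $i>j$ agree at $x_j$. If $2n$ inputs had states with distinct parents, the first $n$ inputs and the last $n$ functions $g_i$ would violate (P1). Hence fewer than $2nM$ states occur.

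Now consider the inputs belonging to one state $s$, and split them into two kinds.

*The interval $I_i$ contains no high value.* The function $f_i^+$ is high at $x_i$, since it exceeds $f_i^-$ there. So $s$ is not off for its secret, and $f_i^+(x_i)\notin I_i$. The functions $f_i^+$ of this kind are therefore distinct, and each is low at all earlier inputs of this kind. By (P2), there are fewer than $2n$ such inputs.

*The interval $I_i$ contains a high value.* Every later $g_j$ is high at $x_i$, so $s$ is not off for its secret. Again (P2) allows fewer than $2n$ such inputs.

The length is thus at most $2nM\cdot4n$. ∎

### A.4. Proofs for Section 5

**Proof of Lemma 5.1** Take a ladder of length $n\ge1$ and tolerance $D$. Put $D_1=D+\alpha/\rho$, and let $b_i$ be half the difference of the parameters of $f_i^+$ and $f_i^-$. Then $\|b_i\|_2\le1$,

$$|\langle b_i,\phi(x_j)\rangle|\le D_1\quad(j<i),\qquad \langle b_i,\phi(x_i)\rangle>\rho D_1.$$

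In particular, $D_1<1$. Work in the span of the tensors $\phi(x)^{\otimes q}$. Put $\Phi_i=\phi(x_i)^{\otimes q}$, and let $z_i$ be the projection of $b_i^{\otimes q}$ onto this span. Define

$$\Sigma_0=D_1^{2q}I,\qquad \Sigma_i=\Big(1-\frac1{2m_q}\Big)\Sigma_{i-1}+\frac1{2m_q}\Phi_i\Phi_i^\top.$$

Since $\Sigma_{i-1}$ is a convex combination of $\Sigma_0$ and earlier terms, $z_i^\top\Sigma_{i-1}z_i\le D_1^{2q}$. By Cauchy–Schwarz, $\Phi_i^\top\Sigma_{i-1}^{-1}\Phi_i\ge\rho^{2q}\ge6m_q$. Hence

$$\det\Sigma_i\ge\Big(1-\frac1{2m_q}\Big)^{m_q}(1+3)\det\Sigma_{i-1}\ge2\det\Sigma_{i-1}.$$

As $\Sigma_n\preceq I$, we get $2^nD_1^{2qm_q}\le1$. The bound follows from $D_1\ge\alpha/r$. ∎

**Proof of Theorem 5.2** (a) Take $r=1+(6m_q)^{1/(2q)}$. Then $\sigma\ge1-2^{-1/(2q)}\ge1/(4q)$. Apply Lemma 5.1 and Theorem 3.1.

(b) Take $k=0$ and $q=\lceil100\gamma^2d\rceil$. Then

$$m_q\gamma^{2q}\le\big(e\gamma^2(1+d/q)\big)^q\le(e/50)^q<1/12,$$

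so (a) applies. If $q=1$, then $m_q\le d$. Otherwise $q\le200\gamma^2d$ and $m_q\le\gamma^{-2q}$.

(c) Let $N=\lfloor e^{\gamma^2d/64}\rfloor$. Random sign vectors and Hoeffding's inequality give unit vectors $b_1,\dots,b_N$ with pairwise inner products in $[-\gamma/4,\gamma/4]$.

The actions are $1,\dots,N$. The states are $s_{\rm in}$, $1,\dots,N$, and an absorbing state with zero features and rewards. Put $c(s,a)=1$ if $s\in\{s_{\rm in},a\}$, and otherwise

$$c(s,a)=\frac34+\frac{\langle b_s,b_a\rangle}\gamma\in[1/2,1].$$

Let $\phi(s,a)=c(s,a)b_a$. Action $a$ leads to state $a$ with probability $c(s,a)$, and otherwise to the absorbing state. In the $t$-th MDP, its reward is $(1-\gamma)c(s,a)$ if $a=t$, and $-\frac34\gamma\,c(s,a)$ otherwise.

The function $f=\langle b_t,\phi\rangle$ has $V_f(s)=c(s,t)$ at nonabsorbing states, and substitution verifies the Bellman equation. At $s_{\rm in}$, action $t$ has value $1$ and the others have value at most $1/4$. A $1/3$-optimal policy must therefore choose $t$ with probability above $1/2$.

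Run an algorithm on the MDP in which no action is special. Its $q$ queries use at most $q$ actions, and its output gives probability above $1/2$ to at most one action. For every other $t$, it has the same run in the $t$-th MDP and fails there. Hence $(q+1)/N\ge2/3$. ∎
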